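# THE CRITICAL ROSENZWEIG–PORTER MODEL WITH A UNITARILY INVARIANT PERTURBATION: THE TWO-POINT CORRELATION FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be diagonal, with independent entries whose common density is bounded, and is positive and Hölder continuous near the energy considered. Let $V$ be an independent, unitarily invariant hermitian matrix whose eigenvalues satisfy $\sum_k b_k^2/(1+b_k^2)=O(1)$. We find all large $N$ limits of the unfolded two-point function of $A+V$. The form factor is an explicit integral over a disc, which depends on a gaussian coupling and on a sequence of scattering phases. The formula of Kunz and Shapiro is the case with no phases. It is obtained only if $V$, once centred, tends to zero in operator norm.

## 1. INTRODUCTION

A very weak mixing of the states of a quantum system is enough to make its uncorrelated levels repel each other. The standard model of this effect is due to Rosenzweig and Porter [1]. It is the $N\times N$ matrix

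$$H=A+V,\qquad A=\operatorname{diag}(a_1,\dots,a_N),\tag{1.1}$$

where the $a_j$ are independent with density $p$. In the usual complex version, $V$ is $\lambda N^{-\alpha}$ times a GUE matrix with entries of unit variance. The local statistics is Poisson for $\alpha>1$ [2] and GUE for $\alpha<1$ [3], so the transition takes place when $\operatorname{tr}V^2$ is of order one.

We keep only the invariance of $V$, and take

$$V=U\operatorname{diag}(b_1,\dots,b_N)\,U^*.\tag{1.2}$$

Here $U$ is a Haar unitary independent of $A$, and the real numbers $b_k$ may depend on $N$. We call the perturbation **critical** if

$$\sup_N\sum_k\frac{b_k^2}{1+b_k^2}<\infty .\tag{1.3}$$

This allows any matrix of bounded Hilbert–Schmidt norm, together with a bounded number of eigenvalues of arbitrary size.

For gaussian $V$ and $\alpha=1$, the two-point function was given by Pandey [4], studied by supersymmetry by Guhr and collaborators [5], and derived by Kunz and Shapiro [6]. It depends on the single parameter $\Lambda=\lambda p(E)$. Forrester and Nagao [7] treated the circular Brownian motion with Poisson initial data, and Datta and Kunz [8] computed a generating function for the level correlations. Recently Assiotis and Li [9] constructed the infinite Dyson motion from very general initial data. In all these works the perturbation is gaussian.

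Less is known for other perturbations. Bogomolny, Gerland and Schmit [10] treated a Poisson spectrum perturbed by a matrix of rank one. They use a scalar secular equation, which is special to that case. Cipolloni, Erdős and Henheik [11] proved local laws for Wigner perturbations, on scales above the level spacing. Delapalme et al. [12] studied invariant perturbations with replicas, in the fractal phase $\frac12<\alpha<1$, and found a single scaling function at the Thouless energy.

Here we solve the two-point problem for every critical perturbation of the form (1.2), when $p$ is bounded, and is positive and Hölder continuous near the energy $E$. After $V$ is centred, each $b_k$ defines a scattering phase. If the phases converge in the sense of Section 2, the unfolded levels converge, with all their correlation functions, to a process which depends only on the limit of the phases (Theorem 1). Such convergence always holds along subsequences. The main result is a closed formula for the form factor of every such process (Theorem 2).

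The family found in [6] is thus one curve in an infinite-dimensional family, and we identify exactly the critical perturbations which lead to it. We also find three laws of level repulsion at small distance $r$. The repulsion is of order $|r|$ when the limiting perturbation has rank one, $r^2\log(1/|r|)$ when it has rank two, and $r^2$ for all higher ranks. The GUE form factor appears in the strong coupling limit, taken after $N\to\infty$. Perturbations which violate (1.3), and the real symmetric case, are not treated.

The method has two parts. A dimension-free estimate of the secular determinant shows that the limit does not depend on the details of the model. We then compute it in a convenient model on the unit circle. The parameter space, and the treatment of finite corners of $V$, come from Olshanski and Vershik [13]. The circular model is built from cyclic Pólya ensembles, in the sense of Kieburg, Li, Zhang and Forrester [14]. Expansions in symmetric functions were applied to Poisson initial data in [7].

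## 2. THE SECULAR DETERMINANT AND THE LIMITING LEVEL PROCESS

Throughout, $p$ is bounded and is Hölder continuous near $E$. We put

$$\nu=p(E)>0,\qquad h=\mathrm P\!\int\frac{p(a)}{E-a}\,da .$$

Let $E_N\to E$ be any sequence, and let $\lambda_j$ be the eigenvalues of $H$. The unfolded levels $N\nu(\lambda_j-E_N)$ form a point process $\mathcal X_N$. Limits may be taken along any subsequence of the dimensions $N$.

We call $V$ **centred** if $\sum_k\varphi(b_k)$ is bounded, where $\varphi(b)=b/(1+b^2)$. This is only a choice of the origin of energy. Indeed, (1.3) gives $t=N^{-1}\sum_k\varphi(b_k)=O(N^{-1/2})$. Since $\varphi'(b)=1+O(\min(b^2,1))$, the matrix $V-t$ is critical and centred, and $t$ can be absorbed in $E_N$. From now on $V$ is critical and centred.

Define the scattering phases $\theta_k\in\mathbb R/\pi\mathbb Z$, and a measure on this circle, by

$$\tan\theta_k=\frac{\pi\nu b_k}{1-hb_k},\qquad \sigma_N=\sum_k\sin^2\theta_k\;\delta_{\theta_k}.\tag{2.1}$$

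The number $\sin^2\theta_k$ is comparable to $b_k^2/(1+b_k^2)$, and $\sin2\theta_k=2\pi\nu\varphi(b_k)+O(\sin^2\theta_k)$. Our assumptions therefore say that, for some constant $Q\ge1$,

$$\sum_k\sin^2\theta_k\le Q^2,\qquad\Big|\sum_k\sin2\theta_k\Big|\le Q.\tag{2.2}$$

The $\sigma_N$ are relatively compact for weak convergence. Only boundedly many phases lie outside a given neighbourhood of $0$, so every limit is a finite measure of the form

$$\sigma=\gamma\,\delta_0+\sum_r\sin^2\theta_r\;\delta_{\theta_r},\qquad\gamma\ge0,\quad\theta_r\ne0.\tag{2.3}$$

The list $(\theta_r)$ is finite or countable, with repetitions allowed. We write $|\sigma|$ for the total mass. The **rank** of $\sigma$ is the length of the list if $\gamma=0$, and is infinite if $\gamma>0$. In the rest of this section we suppose that $\sigma_N\to\sigma$.

We first rewrite the eigenvalue equation. Put $\xi_j=N\nu(a_j-E_N)$, $z=E_N+\zeta/N\nu$ and

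$$g_j(\zeta)=\frac1{\zeta-\xi_j}-\frac h{N\nu}.$$

We identify vectors with diagonal matrices, so that $(z-A)^{-1}=h+N\nu g(\zeta)$. Then $\det(z-H)/\det(z-A)$ is a nonzero constant times $D(g(\zeta))$, where

$$D(g)=\det\Big(\cos\Theta-\frac N\pi\sin\Theta\;U^*gU\Big),\qquad\Theta=\operatorname{diag}(\theta_k).\tag{2.4}$$

The choice of representatives of the phases affects only the sign of $D$.

For $f\in\mathbb C^N$ let $\|f\|_*=\|f\|_2+|\sum_jf_j|$. Let $\mathcal C(T,\varepsilon)$ be the set of vectors $g=g'+g''$ with

$$\|g'\|_1+\Big|\sum_jg_j''\Big|\le T,\qquad\|g''\|_2\le\varepsilon .$$

The following estimate is proved in the Appendix.

**Lemma.** *Assume (2.2) and put $\varepsilon=1/4Q$. If $g\in\mathcal C(T,\varepsilon/2)$ and $\|f\|_*\le\varepsilon/2$, then for every $N$*

$$\big(\mathbb E_U|D(g+f)-D(g)|^2\big)^{1/2}\le C(Q,T)\,\|f\|_* .\tag{2.5}$$

We shall compare $g(\zeta)$ with two simpler vectors. Fix $L>0$, and for $K\ge2L$ let

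$$g^K_j(\zeta)=\frac{1_{|\xi_j|\le K}}{\zeta-\xi_j},\qquad g_j^\circ=-\frac{i\pi}N .$$

For every $\delta>0$ we have

$$\lim_{K\to\infty}\limsup_N\mathbb P\Big(\sup_{|\zeta|\le L}\|g(\zeta)-g^K(\zeta)\|_*>\delta\Big)=0,\tag{2.6}$$

$$\lim_{\eta\to\infty}\limsup_N\mathbb P\big(\|g(i\eta)-g^\circ\|_*>\delta\big)=0.\tag{2.7}$$

To see this, note that the points $\xi_j$ are independent and have bounded intensity. So the mean of $\sum_{|\xi_j|>K}\xi_j^{-2}$ and the variance of $\sum_{|\xi_j|>K}\xi_j^{-1}$ are $O(1/K)$. By Hölder continuity, the mean of the latter sum tends to $-h/\nu$. Since $(\zeta-\xi)^{-1}=-\xi^{-1}+O(L\xi^{-2})$ for $|\xi|>K$, this gives (2.6). In the same way, the mean of $\sum_j|i\eta-\xi_j|^{-2}$ and the variance of $\sum_jg_j(i\eta)$ are $O(1/\eta)$. The mean of the latter sum tends to $-i\pi$, which gives (2.7).

The determinant $D$ is affine in each $g_j$. Hence

$$F_N(\zeta)=D(g(\zeta))\prod_{|\xi_j|\le L}(\zeta-\xi_j)$$

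is holomorphic in the disc $|\zeta|<L$, and its zeros there are the points of $\mathcal X_N$. Define $F_N^K$ in the same way, with $g^K$ in place of $g$.

Consider first **the truncated function**. Choose $\theta_*\in(0,\pi/2)$ with $\sigma(\{\pm\theta_*\})=0$, and call a phase small if it lies in $[-\theta_*,\theta_*]$. For large $N$ the number of other phases is constant. After relabelling, they form a convergent diagonal matrix $\Theta_1$. By (2.2) the sum $\sum_{\rm small}\tan\theta_k$ is bounded, and we pass to a subsequence along which it has a limit $c$.

The $\xi_j$ in $[-K,K]$ converge in law to a Poisson process of unit intensity. Condition on $A$. Let $W$ be $\sqrt N$ times the corresponding rows of $U$, and let $\hat g$ be the corresponding block of $g^K$. Split the columns of $W$ into $W_0$, for the small phases, and $W_1$. With $X=W_0\tan\Theta_{\rm small}W_0^*$, a Schur complement gives

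$$D(g^K)=\prod_{\rm small}\cos\theta_k\cdot\det\begin{pmatrix}\cos\Theta_1&\sin\Theta_1\,W_1^*\\ \pi^{-1}\hat g\,W_1&1-\pi^{-1}\hat g\,X\end{pmatrix}.\tag{2.8}$$

The matrix $W$ has the law of $(\Gamma\Gamma^*/N)^{-1/2}\Gamma$, where $\Gamma$ has independent standard complex gaussian entries. As $\Gamma\Gamma^*/N\to1$, we may replace $W$ by $\Gamma$. Then $X$ is independent of $W_1$. Its characteristic function, at a hermitian matrix with eigenvalues $t_j$, is

$$\prod_j\prod_{\rm small}(1-it_j\tan\theta_k)^{-1}.$$

The function $[\log(1-it\tan\theta)+it\tan\theta]/\sin^2\theta$ is continuous on $[-\theta_*,\theta_*]$. So the characteristic function converges locally uniformly, with a limit determined by $\sigma$ and $c$. The product of cosines converges for the same reason. Thus $F_N^K$ converges in law, for locally uniform convergence in the disc, to a limit depending only on $\sigma,c,K,L$.

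Next we **remove the truncation**. Take $g'=g^{K_0}$ and $g''=g-g^{K_0}$, with $K_0$ large and then $T$ large. By (2.6), for large $N$ and with probability as close to one as we wish, $g(\zeta)\in\mathcal C(T,\varepsilon/2)$ on the whole circle $|\zeta|=L$. Apply (2.5) with $f=g^K-g$, integrate over the circle, and use Cauchy's formula. The polynomial factor in $F_N$ is tight. Therefore $F_N-F_N^K\to0$ in probability, locally uniformly in the disc, as $N\to\infty$ and then $K\to\infty$. The laws of $F_N$ form a Cauchy sequence in the Prokhorov metric, and their limit depends only on $\sigma,c,L$.

We must check that **the limit does not vanish identically**. Let $q_L$ be the probability that it does. Increasing $L$ multiplies $F_N$ by a tight polynomial, so $q_L$ is nondecreasing in $L$. Now $D(g^\circ)=\prod_ke^{i\theta_k}$ has modulus one, and $g^\circ\in\mathcal C(\pi,\varepsilon/2)$ for large $N$. For $1\le\eta<L$ we have $|F_N(i\eta)|\ge|D(g(i\eta))|$, and so

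$$q_L\le\limsup_N\mathbb P\big(|D(g(i\eta))|<\tfrac12\big).$$

By (2.5) and (2.7) the right side tends to zero as $\eta\to\infty$. Hence $q_L=0$ for all $L$. By Hurwitz's theorem, $\mathcal X_N$ converges in law to a process determined by $\sigma$ and $c$.

This process is stationary, because $E_N$ may be replaced by $E_N+s/N\nu$. Now add $s/N\nu$ to all the $b_k$. This translates the levels by $s$ and leaves $\sigma$ unchanged. It replaces $c$ by $c+\pi s$, since $d\tan\theta/db=\pi\nu+O(|\theta|)$ for small phases. So the limit does not depend on $c$, and the passage to a subsequence was unnecessary. We denote the limit by $\mathcal X_\sigma$.

To obtain the correlation functions we use the counting estimate of Combes, Germinet and Klein [15]. Write $(x)_j=x(x-1)\cdots(x-j+1)$. If $n=\mathcal X_N(I)$ for an interval $I$, then

$$\mathbb E\,(n)_j\le\big(\|p\|_\infty|I|/\nu\big)^j.\tag{2.9}$$

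We recall their argument. Let $\Pi$ be the spectral projection of $H$ whose trace is $n$, and let $n^{(i)}$ be the count after $a_i$ is resampled. Interlacing gives $(n)_j\le\sum_i\Pi_{ii}\,(n^{(i)})_{j-1}$. Spectral averaging gives $\int\Pi_{ii}\,da_i=|I|/N\nu$. Then (2.9) follows by induction. In particular all powers of the counts are uniformly integrable.

Finally, call $\sigma$ **simple** if it has finite rank and its phases are distinct and different from $\pi/2$. Every measure (2.3) is a limit of simple measures $\sigma^{(n)}$. One truncates and perturbs the list, and replaces $\gamma\delta_0$ by many small phases.

Take $p$ uniform on $[-\frac12,\frac12]$ and $E=0$. Every phase other than $\pi/2$ then comes from a real $b$. Complete the $M$ phases of $\sigma^{(n)}$ by $N-M$ phases equal to $-\frac1{2N}\sum_r\sin2\theta_r$. As $N\to\infty$ we get $\sigma_N\to\sigma^{(n)}$, $\sum_k\sin2\theta_k\to0$ and $\mathcal X_N\to\mathcal X_{\sigma^{(n)}}$. A diagonal sequence $N=N_n$, growing fast enough, is critical and centred, has limit $\sigma$, and approximates $\mathcal X_{\sigma^{(n)}}$ with an error tending to zero. We have proved the following.

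**Theorem 1.** *Let $p$ be bounded and Hölder continuous near $E$, with $p(E)>0$, and let $E_N\to E$. Let $V$ be critical and centred, with $\sigma_N\to\sigma$. Then $\mathcal X_N$ converges in law to a stationary process $\mathcal X_\sigma$ which depends only on $\sigma$, and all correlation measures converge vaguely. Every finite measure (2.3) occurs. If simple measures $\sigma^{(n)}$ tend to $\sigma$, then $\mathcal X_{\sigma^{(n)}}\to\mathcal X_\sigma$ in law, and the moments of the counts in unit intervals are bounded uniformly in $n$.*

By conditioning, the convergence also holds for random $b_k$ independent of $A$ and $U$, provided $\sigma_N\to\sigma$ in probability and $\sum_k\varphi(b_k)$ is tight. For $\lambda/N$ times a GUE matrix, $\|V\|\to0$, $\operatorname{tr}V\to0$ and $\operatorname{tr}V^2\to\lambda^2$ in probability. The model of [6] therefore has $\sigma=\pi^2\Lambda^2\delta_0$.

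## 3. THE FORM FACTOR

We first take $\sigma$ simple, with phases $\theta_1,\dots,\theta_M\in(0,\pi)$, and realise $\mathcal X_\sigma$ on the unit circle.

Let $Z=\operatorname{diag}(x_j)$, where $x_j=e^{2\pi i\xi_j/N}$ and the $\xi_j$ are uniform on $[-N/2,N/2]$. Let

$$\Omega=\Omega_1\cdots\Omega_M,\qquad\Omega_r=1+(e^{2i\phi_r}-1)\,u_ru_r^*.\tag{3.1}$$

The $u_r$ are uniform unit vectors, and $\phi_r\in(0,\pi)$ has density proportional to $(\sin\phi)^{N-1}e^{-N\phi\cot\theta_r}$. All these variables are independent. Let $\mathcal Y_N$ be the periodic process of real $\zeta$ for which $e^{2\pi i\zeta/N}$ is an eigenvalue of $Z\Omega$.

The function $\log\sin\phi-\phi\cot\theta_r$ is strictly concave with its maximum at $\theta_r$. So $\phi_r\to\theta_r$ in probability. The $u_r$ are asymptotically orthonormal. Thus $\Omega$ has the law of $Ue^{2i\Theta}U^*$, with $U$ Haar and independent of $\Theta$, where $\Theta$ has at most $M$ nonzero phases and $\sigma_N\to\sigma$ in probability.

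Put $\Xi=\operatorname{diag}(\pi(\zeta-\xi_j)/N)$. From $(e^{2i\Xi}-1)^{-1}=\frac1{2i}\cot\Xi-\frac12$ we get

$$\det\big(e^{2\pi i\zeta/N}Z^{-1}-\Omega\big)=\det(e^{2i\Xi}-1)\,\det e^{i\Theta}\;D\Big(\frac\pi N\cot\Xi\Big).\tag{3.2}$$

The function $\cot x-1/x$ is odd and holomorphic for $|x|<\pi$. By the law of large numbers, $\frac\pi N\cot\Xi$ therefore differs from the vector $((\zeta-\xi_j)^{-1})_j$ by a holomorphic vector whose norm $\|\cdot\|_*$ tends to zero in probability, locally uniformly in $\zeta$. So (2.6) and (2.7) hold, and the proof of Section 2 gives $\mathcal Y_N\to\mathcal X_\sigma$ in law.

We now compute exactly, for $n\ge1$,

$$J_N(n)=\frac1N\,\mathbb E\,|\operatorname{tr}(Z\Omega)^n|^2 .$$

For distinct integers $l_0,\dots,l_{N-1}$ let $\chi_l=\det(x_i^{l_j})/\det(x_i^{\,j})$. Up to sign this is an irreducible character of $U(N)$. Expanding along one row and using Weyl's dimension formula, one obtains the known identity (see [16])

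$$\frac{\chi_l(x,1,\dots,1)}{\chi_l(1,\dots,1)}=\frac{(N-1)!}{(x-1)^{N-1}}\sum_j\frac{x^{l_j}}{\prod_{k\ne j}(l_j-l_k)} .\tag{3.3}$$

With $x=e^{2i\phi}$, the density of $\phi_r$ is proportional to $(x-1)^{N-1}e^{-2i\alpha_r\phi}$, where

$$\alpha_r=\frac{N-1}2-\frac{iN}2\cot\theta_r .$$

Integration over $\phi$ replaces $x^{l_j}$ by a constant times $(l_j-\alpha_r)^{-1}$. By partial fractions, the mean of (3.3) is proportional to $\prod_j(l_j-\alpha_r)^{-1}$, and the trivial character fixes the constant. Each $\Omega_r$ is invariant under conjugation, so Schur's lemma gives

$$\mathbb E_\Omega\,\chi_l(Z\Omega)=\chi_l(Z)\prod_r\prod_{j=0}^{N-1}\frac{j-\alpha_r}{l_j-\alpha_r}.\tag{3.4}$$

Multiplying $\det(x_i^{\,j})$ by $|\sum_ix_i^n|^2$ gives a sum of determinants in which one exponent is raised by $n$ and one is lowered by $n$. The terms in which the same exponent is moved twice contribute $N$. There are $(N-n)_+$ terms in which two exponents are exchanged, and each contributes $-1$. Any other term vanishes unless both new exponents lie outside $[0,N-1]$.

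In such a term, write the raised exponent as $N-1-j$ and the lowered one as $k$, so that $0\le j,k<\min(n,N)$. The multiplier in (3.4) is $G_j\overline{G_k}$, where

$$G_j=\prod_r\frac{\bar\alpha_r-j}{\bar\alpha_r+n-j}.\tag{3.5}$$

Since $\alpha_r+\bar\alpha_r=N-1$, we have

$$G_j\overline{G_k}=1\quad\text{if }j+k=N+n-1.\tag{3.6}$$

Define $\mu_{s,j}$ by the interpolation conditions $x_i^{N+s}=\sum_{j=0}^{N-1}\mu_{s,j}\,x_i^{N-1-j}$, $i=1,\dots,N$. Complex conjugation gives $x_i^{-1-s}=\sum_j\bar\mu_{s,j}\,x_i^{\,j}$. By Cramer's rule each remaining character is a $2\times2$ minor, and

$$NJ_N(n)=\min(n,N)+\sum_{j,k}G_j\overline{G_k}\;\mathbb E\big[\mu_{n-1-j,\,j}\,\bar\mu_{n-1-k,\,k}-\mu_{n-1-j,\,N-1-k}\,\bar\mu_{n-1-k,\,N-1-j}\big].\tag{3.7}$$

The bracket vanishes for $k=N-1-j$, so this case need not be excluded.

The polynomial in $x$ of degree less than $N$ which agrees with $x^N/(1-zx)$ at the points $x_i$ is

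$$\frac1{1-zx}\Big[x^N-\prod_i\frac{x-x_i}{1-zx_i}\Big].$$

It follows that

$$\sum_{s,j}\mu_{s,j}z^sv^j=\frac1{z-v}\Big[\prod_i\frac{1-vx_i}{1-zx_i}-1\Big].$$

The $x_i$ are independent and uniform on the circle. Hence

$$\Phi(z,v,z',v'):=\sum\mathbb E[\mu_{s,j}\bar\mu_{t,k}]\,z^sv^jz'^tv'^k=\frac{\Big(1+\frac{(z-v)(z'-v')}{1-zz'}\Big)^N-1}{(z-v)(z'-v')} .\tag{3.8}$$

The sum in (3.7) is linear in the array $G_j\overline{G_k}$. It is therefore enough to evaluate it on the arrays $q^jq'^k$. Put $y=zz'$, and let $[y^m]$ denote extraction of a coefficient. The first product in (3.7) gives

$$[y^{n-1}]\,\Phi(z,qz,z',q'z')=\sum_{m\ge0}\binom N{m+1}\binom{n-1}m(q-1)^m(q'-1)^m .\tag{3.9}$$

The second product gives

$$[y^{n-1}]\,(qq'y)^{N-1}\,\Phi\Big(z,\frac1{q'z'},z',\frac1{qz}\Big)=[y^{n-1}]\,\frac{\Big(1+\frac{y(q-1)(q'-1)}{1-y}\Big)^N-(qq'y)^N}{(1-qy)(1-q'y)} .\tag{3.10}$$

The term $(qq'y)^N$ produces $(n-N)_+$ monomials $q^jq'^k$ with $j+k=N+n-1$. By (3.6) it adds $(n-N)_+$ to (3.7). In the other term we use

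$$\frac1{1-qy}=\sum_{s\ge0}\frac{y^s(q-1)^s}{(1-y)^{s+1}} .$$

The power $(q-1)^m$ corresponds to $\nabla^mG$, the $m$-th forward difference of $G_j$ at $j=0$. We arrive at **an exact formula for all $N$ and $n$**:

$$\begin{aligned}NJ_N(n)=n&+\sum_{m\ge0}\binom N{m+1}\binom{n-1}m|\nabla^mG|^2\\&-\sum_{m,s,t\ge0}\binom Nm\binom n{m+s+t+1}\nabla^{m+s}G\;\overline{\nabla^{m+t}G}.\end{aligned}\tag{3.11}$$

Let $n\le\tau_0N$, with $\tau_0$ fixed. Because the phases are distinct, $G_j=1+\sum_r\kappa_r/(P_r-j)$, with $P_r=\bar\alpha_r+n$ and $\kappa_r=O(N)$. For $m\ge1$,

$$\nabla^mG=\sum_r\frac{\kappa_r\,m!}{P_r(P_r-1)\cdots(P_r-m)} .\tag{3.12}$$

Put $\ell=\operatorname{Re}P_r=n+\frac{N-1}2$. Only differences of order $m\le n-1$ occur in (3.11), and for them $|\nabla^mG|\le C\,m!/(\ell)_m$.

We have $(m+s)!\,(m+t)!\le m!\,(m+s+t)!$ and $(\ell)_{m+s}(\ell)_{m+t}\ge(\ell)_m(\ell)_{m+s+t}$. So a term of the triple sum is bounded by

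$$C^2n\,\frac{N^m\,(n-1)_{m+s+t}}{(\ell)_m\,(\ell)_{m+s+t}}\le C^2n\,2^{-m}\Big(\frac{2\tau_0}{2\tau_0+1}\Big)^{s+t}.\tag{3.13}$$

The last step applies $Nu\le\frac12(u+N/2)^2$ and $u/(u+N/2)\le2\tau_0/(2\tau_0+1)$ to the factors $u=n-1-i$. In the same way, a term of the single sum is at most $C^2N2^{-m}$. Thus $J_N(n)$ is uniformly bounded for $n\le\tau_0N$, and we may take the limit term by term.

Let $n/N\to\tau>0$. By (3.12), $N^m\nabla^mG\to\psi^{(m)}(0)$, where

$$\psi(x)=\prod_r\frac{\frac12+\frac i2\cot\theta_r-x}{\frac12+\frac i2\cot\theta_r+\tau-x}.$$

Write $\psi^*(x')=\overline{\psi(\bar x')}$. Then

$$J_N(n)\longrightarrow J(\tau)=\tau+(\mathcal L_1-\mathcal L_2)\big[\psi(x)\psi^*(x')\big],\tag{3.14}$$

where the linear functionals $\mathcal L_1,\mathcal L_2$ are defined by

$$\mathcal L_1[x^jx'^k]=\delta_{jk}\frac{\tau^j}{j+1},\qquad\mathcal L_2[x^jx'^k]=j!\,k!\sum_{m=0}^{\min(j,k)}\frac{\tau^{j+k+1-m}}{m!\,(j+k+1-m)!}.$$

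As in (3.13), both converge absolutely on power series whose coefficients are $O((\tau+\frac12)^{-j-k})$. The value $\mathcal L_1[R]$ is the mean of $R(x,\bar x)$ over the disc $|x|^2<\tau$. The two functionals are related by the identity

$$\mathcal L_2\big[(1+\tau-x-x')R\big]=\tau\,\mathcal L_1[R],\tag{3.15}$$

which is checked in the Appendix.

Now $\psi(x)\psi^*(x')=1$ when $x+x'=1+\tau$. Therefore

$$R(x,x')=\frac{1-\psi(x)\psi^*(x')}{1+\tau-x-x'}$$

has no poles other than those of $\psi$ and $\psi^*$, whose moduli exceed $\tau+\frac12$. Since $(\mathcal L_1-\mathcal L_2)[1]=1-\tau$, equations (3.14) and (3.15) give

$$1-J(\tau)=(\mathcal L_1-\mathcal L_2)\big[(1+\tau-x-x')R\big]=\mathcal L_1\big[(1-x-x')R\big].$$

In the variable $w=\frac12-x$ this says that $1-J(\tau)=S_\sigma(\tau)$, where

$$\boxed{\;S_\sigma(\tau)=\frac1{\pi\tau}\int_{|w-\frac12|^2<\tau}\frac{2\operatorname{Re}w}{\tau+2\operatorname{Re}w}\,\big[1-\mathcal G_\sigma(\tau,w)\big]\,d^2w\;}\tag{3.16}$$

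and

$$\boxed{\;\mathcal G_\sigma(\tau,w)=e^{-4\gamma\tau(\tau+2\operatorname{Re}w)}\prod_r\left|\frac{2w\sin\theta_r+i\cos\theta_r}{2(w+\tau)\sin\theta_r+i\cos\theta_r}\right|^2.\;}\tag{3.17}$$

So far $\gamma=0$ and the product is finite. We take (3.16) and (3.17) as definitions for every measure (2.3), and show that **$S_\sigma$ is always the form factor of $\mathcal X_\sigma$**.

Let $\langle\cdot\rangle$ denote the mean over the disc in (3.16), and put $d=\tau+2\operatorname{Re}w$. On the disc $d>(1-\sqrt\tau)^2$, and

$$\Big\langle\frac\tau d\Big\rangle=\frac2\pi\int_{-1}^1\frac{\tau\sqrt{1-y^2}}{1+\tau+2y\sqrt\tau}\,dy=\min(\tau,1).\tag{3.18}$$

The factor in (3.17) belonging to a phase $\theta$ is $1-q_\theta$, where

$$q_\theta=\frac{4\tau d\sin^2\theta}{|2(w+\tau)\sin\theta+i\cos\theta|^2}\in[0,1].\tag{3.19}$$

Hence $0\le\mathcal G_\sigma\le1$. Also $\langle|2\operatorname{Re}w|/d\rangle\le2$, so $|S_\sigma|\le2$.

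For $\operatorname{Re}w\ne0$ we have

$$\log\mathcal G_\sigma=\int\frac{\log(1-q_\theta)}{\sin^2\theta}\,\sigma(d\theta).$$

The integrand is continuous on the circle, with the value $-4\tau d$ at $\theta=0$. By dominated convergence, $S_\sigma(\tau)$ is continuous in $\sigma$.

As $\tau\to\infty$, uniformly on the disc, $2\operatorname{Re}w/d=O(\tau^{-1/2})$ and each fixed factor $1-q_{\theta_r}$ is $O(1/\tau)$. If $\gamma>0$ the exponential decays faster than any power. So for $\sigma\ne0$

$$\int_0^\infty\Big\langle\frac{2|\operatorname{Re}w|}d\,\mathcal G_\sigma\Big\rangle d\tau<\infty .\tag{3.20}$$

With (3.18) this shows that $S_\sigma$ is integrable. For $\sigma=0$ it vanishes.

Let $f$ have a smooth, compactly supported Fourier transform $\hat f(\tau)=\int f(x)e^{-2\pi i\tau x}dx$. Poisson summation gives $\mathcal Y_N(f)=N^{-1}\sum_n\hat f(n/N)\operatorname{tr}(Z\Omega)^n$. By rotation invariance, $\mathbb E\,\mathcal Y_N(f)=\hat f(0)$ and

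$$\mathbb E|\mathcal Y_N(f)|^2=|\hat f(0)|^2+\frac1N\sum_{n\ne0}|\hat f(n/N)|^2J_N(|n|).$$

By interlacing, the numbers of eigenvalues of $Z\Omega$ and of $Z$ in an arc differ by at most $M$. So the counts of $\mathcal Y_N$ in unit intervals have uniformly bounded moments, and we may let $N\to\infty$. We find that $\mathcal X_\sigma$ has unit intensity and that

$$\mathbb E|\mathcal X_\sigma(f)|^2=|\hat f(0)|^2+\int|\hat f(\tau)|^2\,\big[1-S_\sigma(|\tau|)\big]\,d\tau .\tag{3.21}$$

Both statements extend from simple measures to all $\sigma$, by the last part of Theorem 1 and the continuity of $S_\sigma$. Subtracting the diagonal term $\int|f|^2$ and polarising, we determine the two-point function, since these $f$ are dense in the Schwartz space. Together with Theorem 1 this proves our main theorem.

**Theorem 2.** *Let $p$ be bounded and Hölder continuous near $E$, with $p(E)>0$, and let $E_N\to E$. Let $V$ be of the form (1.2), critical and centred, with $\sigma_N\to\sigma$. Then for every continuous, compactly supported $f$ on $\mathbb R^2$, the unfolded levels $\zeta_j=N\nu(\lambda_j-E_N)$ satisfy*

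$$\lim_{N\to\infty}\mathbb E\sum_{j\ne k}f(\zeta_j,\zeta_k)=\iint f(x,y)\,\big[1-Y_\sigma(x-y)\big]\,dx\,dy,$$

*where*

$$Y_\sigma(r)=2\int_0^\infty S_\sigma(\tau)\cos(2\pi r\tau)\,d\tau\tag{3.22}$$

*and $S_\sigma$ is given by (3.16) and (3.17).*

The extension to random $b_k$ stated after Theorem 1 applies here too.

## 4. THE TWO-POINT FUNCTION. LEVEL REPULSION AND LIMITS OF THE COUPLING

By (3.18) the form factor can be written as

$$S_\sigma(\tau)=(1-\tau)_+-\Big\langle\frac{2\operatorname{Re}w}d\,\mathcal G_\sigma\Big\rangle ,\tag{4.1}$$

where the first term is the GUE form factor. We begin with two special cases.

If $\sigma=\pi^2\Lambda^2\delta_0$, the integrand does not depend on $\operatorname{Im}w$, and

$$S_\sigma(\tau)=(1-\tau)_+-\frac2\pi\int_{-1}^1\frac{(1+2y\sqrt\tau)\sqrt{1-y^2}}{1+\tau+2y\sqrt\tau}\;e^{-4\pi^2\Lambda^2\tau(1+\tau+2y\sqrt\tau)}\,dy .\tag{4.2}$$

This is Eq. (4.9) of Kunz and Shapiro [6], with $u=2\pi\tau$.

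If $\sigma$ has rank one, with phase $\theta$, then $S_\sigma=\tau\langle2\operatorname{Re}w\,|w+\tau+\frac i2\cot\theta|^{-2}\rangle$. Expanding in powers of $w-\frac12$ and its conjugate gives $\rho-2\tau\sum_{j\ge2}\rho^j/j$, that is,

$$S_\sigma(\tau)=(1+2\tau)\rho+2\tau\log(1-\rho),\qquad\rho=\frac{4\tau\sin^2\theta}{1+4\tau(1+\tau)\sin^2\theta}.\tag{4.3}$$

This is an instance of the singular statistics studied in [10].

Consider next **small $\tau$**, for any fixed $\sigma$. With $u=4\gamma\tau d+\sum_rq_{\theta_r}$ we have

$$1-\mathcal G_\sigma=u-\tfrac12u^2+\tfrac12\sum_rq_{\theta_r}^2+O(\tau^3).$$

In (3.16), the gaussian part of the linear term contributes $4\gamma\tau$. Each $q_{\theta_r}$ contributes (4.3), which is $4\tau\sin^2\theta_r-16\tau^2\sin^4\theta_r+O(\tau^3\sin^2\theta_r)$. In the quadratic terms we use $d=1+O(\sqrt\tau)$ and $q_\theta=4\tau\sin^2\theta\,(1+O(\sqrt\tau))$. The result is

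$$S_\sigma(\tau)=4|\sigma|\,\tau-8\Big(|\sigma|^2+\sum_r\sin^4\theta_r\Big)\tau^2+O(\tau^{5/2}).\tag{4.4}$$

The number variance is $L-2\int_0^\infty S_\sigma(\tau)\,(\sin\pi L\tau/\pi\tau)^2d\tau$. Hence, as $L\to\infty$,

$$\operatorname{Var}\mathcal X_\sigma([0,L])=L-\frac{4|\sigma|}{\pi^2}\log L+O(1).\tag{4.5}$$

To this order, long distances see only the total mass of $\sigma$.

The second term of (4.4) detects the phases. If $S_\sigma$ equals (4.2), then $|\sigma|=\pi^2\Lambda^2$ and $\sum_r\sin^4\theta_r=0$, so that $\sigma=\pi^2\Lambda^2\delta_0$. By (2.1), $\sigma_N$ tends to this measure exactly when $\max_k|b_k|\to0$ and $\nu^2\sum_kb_k^2\to\Lambda^2$. Applying Theorem 2 to every convergent subsequence of $\sigma_N$, we obtain the exact range of validity of the gaussian formula among critical perturbations.

**Corollary 1.** *Let $p$ be as in Theorem 2, and let $V$ be of the form (1.2), critical and centred. The two-point function converges to that of Kunz and Shapiro, with parameter $\Lambda\ge0$, if and only if*

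$$\|V\|\to0\qquad\text{and}\qquad p(E)^2\operatorname{tr}V^2\to\Lambda^2 .$$

*In particular it converges to the Poisson one if and only if $\operatorname{tr}V^2\to0$.*

We turn to **short distances**, and suppose $\sigma\neq0$. Insert (4.1) in (3.22), and put $w=x+iy$ and $t=x+\tau$. The domain of integration becomes the paraboloid

$$\mathcal P=\{t>x^2+y^2+\tfrac14\},$$

and

$$\mathcal G_\sigma=e^{-4\gamma(t^2-x^2)}\prod_r\frac{4x^2\sin^2\theta_r+(2y\sin\theta_r+\cos\theta_r)^2}{4t^2\sin^2\theta_r+(2y\sin\theta_r+\cos\theta_r)^2}.\tag{4.6}$$

Both are even in $x$, whereas the weight $2x/\pi(t^2-x^2)$ is odd. By (3.20) the integral converges absolutely. So only the part of $\cos2\pi r(t-x)$ which is odd in $x$ survives, and

$$1-Y_\sigma(r)=1-\Big(\frac{\sin\pi r}{\pi r}\Big)^2+\frac4\pi\int_{\mathcal P}\frac{x\,\sin(2\pi rx)\sin(2\pi rt)}{t^2-x^2}\;\mathcal G_\sigma\;dx\,dy\,dt .\tag{4.7}$$

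In particular $Y_\sigma(0)=1$, so **every nonzero $\sigma$ produces level repulsion**.

If the rank is at least three, then $\mathcal G_\sigma=O(t^{-3})$ for large $t$. The sections of $\mathcal P$ have area $O(t)$, and on them $x^2t/(t^2-x^2)=O(1)$. We may therefore divide (4.7) by $r^2$ and let $r\to0$ under the integral.

For finite rank $M$ we use the tail of $S_\sigma$. Put $w=\frac12+\sqrt\tau\,z$ and $\epsilon=\tau^{-1/2}$. Uniformly for $|z|<1$,

$$\frac{2\operatorname{Re}w}d=2\epsilon\operatorname{Re}z+\epsilon^2\big(1-4(\operatorname{Re}z)^2\big)+O(\epsilon^3),$$

$$\epsilon^{-2M}\mathcal G_\sigma=|z|^{2M}+\epsilon|z|^{2M-2}\Big[M(1-2|z|^2)\operatorname{Re}z+\operatorname{Im}z\sum_r\cot\theta_r\Big]+O(\epsilon^2).$$

In the mean of the product, the term of order $\epsilon$ vanishes by symmetry. The coefficient of $\epsilon^2$ is $(M+1)\langle|z|^{2M}(1-2|z|^2)\rangle=-M/(M+2)$. So

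$$S_\sigma(\tau)=\frac M{M+2}\,\tau^{-M-1}+O(\tau^{-M-3/2}),\qquad\tau\to\infty .\tag{4.8}$$

For $M=1,2$ we insert this in $1-Y_\sigma(r)=2\int_0^\infty S_\sigma(\tau)(1-\cos2\pi r\tau)\,d\tau$. The three cases are as follows.

**Corollary 2.** *For fixed $\sigma\ne0$, as $r\to0$,*

$$1-Y_\sigma(r)\sim\begin{cases}\dfrac{2\pi^2}3\,|r|&\text{for rank }1,\\[3mm]2\pi^2r^2\log\dfrac1{|r|}&\text{for rank }2,\\[3mm]\Big(\dfrac{\pi^2}3+16\pi\displaystyle\int_{\mathcal P}\frac{x^2t}{t^2-x^2}\,\mathcal G_\sigma\,dx\,dy\,dt\Big)r^2&\text{for rank }3,4,\dots,\infty.\end{cases}$$

The first two constants do not depend on the phases. The third is always larger than the GUE value $\pi^2/3$.

The **strong coupling limit** is $|\sigma|\to\infty$. By (3.19), $\mathcal G_\sigma\le e^{-c|\sigma|}$ with $c=c(\tau,w)>0$. Dominated convergence in (4.1) gives

$$S_\sigma(\tau)\longrightarrow(1-\tau)_+\qquad(\tau>0).\tag{4.9}$$

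Each phase contributes at most one to $|\sigma|$. By compactness and (4.4), perturbations of bounded rank cannot approach this limit, however large their eigenvalues are.

For the **weak coupling limit**, let $\sigma_\epsilon$ have gaussian part $\epsilon^2\gamma$ and phases $\epsilon\vartheta_r$, where $0<\gamma+\sum_r\vartheta_r^2<\infty$. We evaluate (4.7) at the distance $\epsilon r$. The region $t\le4$ contributes $O(\epsilon^2)$. For $t>4$, keeping a single factor of (4.6) gives

$$\mathcal G_{\sigma_\epsilon}\le\frac2t+\frac C{1+\epsilon^2t^2}.$$

Since $|\sin u|\le|u|^{1/2}$, the part $\min(\mathcal G_{\sigma_\epsilon},2/t)$ contributes $O(\sqrt\epsilon)$. In the remainder we replace $(x,y,t)$ by $(x/\sqrt\epsilon,\,y/\sqrt\epsilon,\,t/\epsilon)$ and use dominated convergence. The integral of $x^2$ over the limiting section is $\pi t^2/4$, so

$$\lim_{\epsilon\to0}Y_{\sigma_\epsilon}(\epsilon r)=1-2\pi r\int_0^\infty\frac{e^{-4\gamma t^2}\,\sin(2\pi rt)}{\prod_s(1+4\vartheta_s^2t^2)}\,dt .\tag{4.10}$$

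When there are no phases, this is the perturbative formula of Leyvraz and Seligman [17], recovered in [6].

## Appendix

We first prove the Lemma. The main step is the bound

$$\mathbb E_U|D(g)|^2\le C(Q,T)\qquad\text{for }g\in\mathcal C(T,\varepsilon).\tag{A.1}$$

Let $e_m$ be the elementary symmetric functions of the eigenvalues of a matrix, and define $\beta_m$ by

$$\sum_m\beta_ms^m=\prod_k(\cos\theta_k+s\sin\theta_k).$$

The part of $D$ which is homogeneous of degree $m$ in $g$ is

$$D_m(g)=\Big(-\frac N\pi\Big)^m\prod_k\cos\theta_k\cdot e_m(\tan\Theta\;U^*gU),$$

extended by continuity if some cosine vanishes. We have $|D_0|\le1$. Let $m\ge1$.

Suppose that $g$ is real, so that $D_m(g)$ is real. We use two classical facts on Schur functions [18]. First, $e_m^2$ is the sum, over $k+l=2m$ with $k\ge l\ge0$, of the two-column Schur functions

$$s_{k,l}=e_ke_l-e_{k+1}e_{l-1}.$$

These vanish for $k>N$. Second, for $k\le N$ and any matrices $X,X'$,

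$$\mathbb E_U\,s_{k,l}(XU^*X'U)=\frac{s_{k,l}(X)\,s_{k,l}(X')}{s_{k,l}(1)} .$$

Thus

$$\mathbb E_UD_m(g)^2=\Big(\frac N\pi\Big)^{2m}\sum_{\substack{k+l=2m\\0\le l\le k\le N}}\frac{(\beta_k\beta_l-\beta_{k+1}\beta_{l-1})\;s_{k,l}(g)}{s_{k,l}(1)} .\tag{A.2}$$

Since $\binom Nk\ge(N/k)^k$, the denominator satisfies

$$s_{k,l}(1)=\binom Nk\binom Nl\Big[1-\frac{(N-k)\,l}{(k+1)(N-l+1)}\Big]\ge\frac1{k+1}\binom Nk\binom Nl\ge\frac{N^{2m}}{(2m+1)(2m)^{2m}} .$$

For the numerator we use, for complex $s,u,v$,

$$|\cos\theta+s\sin\theta|^2\le e^{\operatorname{Re}s\,\sin2\theta+|s|^2\sin^2\theta},\qquad|1+u+v|\le e^{2|u|+\operatorname{Re}v+|v|^2/2}.$$

The second inequality follows from $|1+v|\le e^{\operatorname{Re}v+|v|^2/2}$ and $\operatorname{Re}v+|v|^2/2\ge-\frac12$. Hence

$$\Big|\sum_k\beta_ks^k\Big|^2\le e^{Q|s|+Q^2|s|^2},\qquad\Big|\sum_ke_k(g)s^k\Big|^2\le e^{4T|s|+\varepsilon^2|s|^2}.$$

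Apply Cauchy's estimate on the circles $|s|=\sqrt m/Q$ and $|s|=\sqrt m/\varepsilon$ respectively. For $k+l=2m$ it gives

$$|\beta_k\beta_l|\le\Big(\frac{eQ^2}m\Big)^me^{\sqrt m},\qquad|e_k(g)e_l(g)|\le\Big(\frac{e\varepsilon^2}m\Big)^me^{4T\sqrt m/\varepsilon}.$$

Since $\varepsilon Q=\frac14$, equation (A.2) yields

$$\|D_m(g)\|_{L^2}\le C(m+1)\,e^{C\sqrt m}\Big(\frac e{2\pi}\Big)^m,\qquad C=C(Q,T).$$

For complex $g$, homogeneity gives

$$D_m(g)=\frac{2^m}{2\pi}\int_0^{2\pi}e^{im\phi}\,D_m\big(\operatorname{Re}(e^{-i\phi}g)\big)\,d\phi .$$

The vectors $\operatorname{Re}(e^{-i\phi}g)$ belong to $\mathcal C(T,\varepsilon)$. So the same bound holds with $e/\pi$ in place of $e/2\pi$. As $e<\pi$, it is summable in $m$, and (A.1) follows.

Now let $g$ and $f\ne0$ be as in the Lemma. For $|s|\le\varepsilon/(2\|f\|_*)$ the vector $g+sf$ lies in $\mathcal C(T+1,\varepsilon)$. By (A.1), the $L^2$-valued polynomial $D(g+sf)-D(g)$ is bounded on this disc, and it vanishes at $s=0$. The Schwarz lemma at $s=1$ gives (2.5).

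It remains to check (3.15). By absolute convergence and symmetry we may take $R=x^jx'^k$ with $j\le k$. Put

$$n=j+k+1,\qquad B(n,i)=\sum_{m\le i}\binom nm\tau^{n-m},\qquad c_{jk}=\mathcal L_2[x^jx'^k]=\frac{j!\,k!}{n!}B(n,j).$$

Then

$$c_{j+1,k}+c_{j,k+1}=\frac{j!\,k!}{(n+1)!}\Big[(j+1)\,B\big(n+1,\min(j+1,k)\big)+(k+1)\,B(n+1,j)\Big].$$

Pascal's rule gives

$$B(n+1,j)=(1+\tau)B(n,j)-\binom nj\tau^{n-j},$$

$$B(n+1,j+1)=(1+\tau)B(n,j)+\binom n{j+1}\tau^{n-j}.$$

If $j<k$, the two correction terms cancel, because $(j+1)\binom n{j+1}=(k+1)\binom nj$. If $j=k$, they contribute $-\tau^{j+1}/(j+1)$. In both cases

$$(1+\tau)c_{jk}-c_{j+1,k}-c_{j,k+1}=\delta_{jk}\frac{\tau^{j+1}}{j+1},$$

which is (3.15).
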